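# Expert Disagreement as a Computational Resource: Two Noisy Labels Give Polynomial-Time Variable Selection in Logistic Regression with Interactions of All Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labels from several disagreeing experts are known to reduce the variance of penalized logistic regression (PLR) by a constant factor. This paper shows that they can also decide whether variable selection is computationally feasible. We study PLR over all $2^d$ interactions of $d$ independent, centered, bounded, continuous features, with a fixed $\ell_1$ bound on the coefficients. Given two noisy labels per observation, our algorithm recovers the support exactly from $O(\tau^{-4-\gamma}\log d)$ observations when all nonzero effects have size at least $\tau$. Here $\gamma>0$ is arbitrary. Without any sparsity, it estimates the log-odds to error $\varepsilon$ from $O(\varepsilon^{-8-\gamma}\log d)$ observations. Its running time is nearly linear in $d$ and polynomial in $1/\tau$ or $1/\varepsilon$. It needs no bound on the interaction order, no heredity condition and no genericity of the coefficients. If sparse parity with noise is hard, the exponents 4 and 8 are optimal among polynomial-time methods. Under the same hypothesis, no polynomial-time method exists for truth labels, or for the majority vote of any fixed number of experts.

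**Keywords:** Computational complexity; Interaction selection; Logistic regression; Noisy manual labels; Variable selection

## 1. Introduction

Most methods for label noise aim to limit the damage it causes [1]. Noise that reflects the difficulty of an observation is different, because a split vote says that the observation lies near the decision boundary. Ahfock and McLachlan [2] and Cheng, Asi and Duchi [3] quantified the value of such votes in logistic regression.

Recently, Wu and Liang [4] asked whether this noise helps variable selection. They studied the adaptive LASSO in fixed dimension, with $m$ experts and overdispersion parameter $\alpha_0$, and obtained the relative efficiency

$$\mathrm{ARE}=\frac{m(1+\alpha_0)}{m+\alpha_0}\tag{1.1}$$

with respect to truth labels. This gain concerns the variance of the nonzero coefficients. In their setting, both kinds of labels select the correct model. It remains to be seen whether noisy labels can solve a selection problem that truth labels cannot.

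We answer this for PLR with interactions. Write $x_I=\prod_{j\in I}x_j$ and $\sigma(u)=1/(1+e^{-u})$, and let

$$\Pr(y=1\mid x)=\sigma(g(x)),\qquad g(x)=\sum_{I\subseteq\{1,\dots,d\}}\beta_I^*x_I,\qquad \sum_I|\beta_I^*|\le B.\tag{1.2}$$

The $\ell_1$ bound makes this model statistically manageable. The obstacle is computation. Effects of size $\tau$ can occur at orders as large as a multiple of $\log(1/\tau)$, so a direct fit involves $d^{\Theta(\log(1/\tau))}$ columns.

The paper makes two contributions.

1. We prove that two experts remove this obstacle (Theorem 1). For fixed $B$ and independent continuous features, one algorithm has the following properties.
   - It **selects** the nonzero interactions exactly when they have size at least $\tau$.
   - It **estimates** every model (1.2), sparse or not.
   - It needs $O(\log d)$ observations and **nearly linear time** in $d$, with polynomial dependence on the accuracy.
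2. We prove matching lower bounds under the sparse parity hypothesis. One label is not enough, whether it is the truth label or a majority vote (Theorem 2). No fixed number of experts improves our sample exponents in polynomial time (Theorem 3).

Under that hypothesis, polynomial-time selection in (1.2) is therefore possible exactly when (1.1) exceeds 1.

Section 2 gives the model and reviews earlier work. Section 3 states the theorems, Section 4 presents the algorithm, and Section 5 concludes. The proofs are in the appendices.

## 2. Preliminaries and Literature Reviews

### 2.1. Penalized Logistic Regression with Interactions

#### 2.1.1. Sparsity and Variable Selection

For a multilinear polynomial $f=\sum_I f_Ix_I$, put $|f|_1=\sum_I|f_I|$. We write $\|\cdot\|_q$ for the $L^q$ norm under the law of $x$. Let $v_j=\mathbb Ex_j^2$ and $v_I=\prod_{j\in I}v_j$. For independent centered features, $\|f\|_2^2=\sum_If_I^2v_I$. The *effect* of $I$ and the *active set* are

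$$\theta_I=\beta_I^*\sqrt{v_I},\qquad \mathcal A=\{I:\beta_I^*\ne0\}.$$

Recovering $\mathcal A$ identifies both the relevant variables and the way they interact.

#### 2.1.2. Earlier Methods

Interaction searches often assume heredity, meaning that main effects accompany each interaction [5]. For binary responses, there are also screening methods for quadratic models with Gaussian classes [6] or generic coefficients [7]. The method of Liu and Ruan [8] handles pure interactions of order $q$, with a sample requirement of order $d^{2(q-1)}\log d$. Fitting all monomials of order at most $q$ needs no such structure, but takes time $d^{\Theta(q)}$ [9].

The closest algorithm is that of Andoni, Panigrahy, Valiant and Zhang [10]. They learn sparse polynomials from *real-valued* responses by correlating the squared response with orthogonal polynomials and growing monomials one variable at a time. We use this idea, and identity (4.3) below is theirs in multilinear form. Squared responses also underlie interaction pursuit [11], and a related growth procedure appears in [12].

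Squaring a binary label gives nothing new. Moreover, a fixed number of votes gives no unbiased estimate of $g$ or $g^2$, since every function of the votes has a bounded mean. The resulting bias needs a specific analysis: Klivans and Kothari [13] showed, for Gaussian features, that learning sparse polynomials under arbitrary misspecification encodes hard Boolean problems.

#### 2.1.3. Sparse Parity with Noise

In this problem one observes independent pairs $(z,y')$. The vector $z$ is uniform on $\{\pm1\}^d$, and $y'\in\{\pm1\}$ satisfies $\mathbb E[y'\mid z]=z_I/2$ for an unknown set $I$ of size $q$. We use the following standard hypothesis.

> **(SPN)** There is no constant $a$ such that, for every fixed $q$, the set $I$ can be found with probability $2/3$ in time $O_q(d^a)$.

The best known algorithms take time $d^{\Theta(q)}$ [14], and statistical query algorithms require complexity $d^{\Omega(q)}$ [15]. Throughout, running times count arithmetic operations and evaluations of elementary functions, and rounding is ignored.

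### 2.2. Manual Labeling

We use the vote model of [2, 4]. Let $\pi=\sigma(g(x))$. The *truth label* is one Bernoulli$(\pi)$ draw. The number $S$ of positive votes among $m$ experts is generated by

$$\tilde\pi\mid x\sim\mathrm{Beta}(\alpha_0\pi,\alpha_0(1-\pi)),\qquad S\mid\tilde\pi,x\sim\mathrm{Binomial}(m,\tilde\pi).\tag{2.1}$$

The value $\alpha_0=\infty$ gives conditionally independent experts. The case $m=1$, or the limit $\alpha_0=0$, is equivalent to observing the truth label.

Given $x$, the count $S$ has mean $m\pi$ and variance $m\pi(1-\pi)(m+\alpha_0)/(1+\alpha_0)$. For $m\ge2$, the *disagreement* $D\in[0,1/2]$ therefore satisfies

$$D=\frac{S(m-S)}{m(m-1)},\qquad \mathbb E[D\mid x]=\kappa\,\pi(1-\pi)=\kappa\,\sigma'(g(x)),\qquad\kappa=\frac{\alpha_0}{1+\alpha_0}.\tag{2.2}$$

Thus two votes give access to $\pi^2$ as well as $\pi$. Gaitonde, Moitra and Mossel [16] used the same second-moment principle to learn Markov random fields from Glauber dynamics. They see repeated updates before and after a single coordinate changes. Our feature vectors are independent draws, so that comparison is unavailable.

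## 3. Variable Selection and Computational Efficiency with Manual Labeling

### 3.1. Variable Selection with Two Experts

The data are independent copies of $(x,S)$. We make three assumptions.

- **(A1)** The features are independent, have mean zero, take values in $[-1,1]$, and have densities bounded by $\rho$.
- **(A2)** The log-odds $g$ is multilinear and $|g|_1\le B$, where $B\ge1$.
- **(A3)** The votes follow (2.1) with $m\ge2$ and $\alpha_0\in[\alpha_-,\infty]$, where $\alpha_->0$.

The algorithm knows $m$ and the bounds $\rho,B,\alpha_-$. It knows neither $\alpha_0$ nor the feature distributions. A *design constant* is a constant that depends only on $\rho$. The letter $C$ denotes constants that depend only on $\rho,B,\alpha_-$ and the number $\gamma$ below.

**Theorem 1 (Polynomial-Time Selection and Estimation).** *Assume (A1)–(A3) and fix $\gamma\in(0,1)$. For all $d\ge2$ and $\tau,\xi\in(0,1/2)$, Algorithm 2 uses at most*

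$$C\tau^{-4-\gamma}\log(d/\xi)\ \text{ observations}\qquad\text{and}\qquad C\,d\,\tau^{-a}\log(d/\xi)\ \text{ operations}.$$

*Here $a=a_0(\log(2B)+1/\gamma)$ for a design constant $a_0$. With probability at least $1-\xi$, its output $(\hat g,\hat{\mathcal A})$ has the following properties.*

1. ***Estimation.***
$$\|\hat g-g\|_2^2\le C\Big(\tau^2+\sum_{I:\,|\theta_I|<\tau}\theta_I^2\Big).$$
2. ***Exact selection.*** *If $|\theta_I|\ge\tau$ for every $I\in\mathcal A$, then $\hat{\mathcal A}=\mathcal A$.*

The sum in part 1 is at most $B\tau$. Taking $\tau$ proportional to $\varepsilon^2$ gives $\|\hat g-g\|_2\le\varepsilon$ for every model (1.2), from $C\varepsilon^{-8-2\gamma}\log(d/\xi)$ observations. Theorem 1 uses no complexity hypothesis. Its proof is in Appendix A.

### 3.2. Computational Lower Bounds

In the next two theorems the features are uniform on $[-1,1]^d$, and $B=1$. The parameters $m\ge1$ and $\alpha_0\in(0,\infty]$ are fixed.

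Call $Y\in\{0,1\}$ a *symmetric aggregate* if it is drawn from $S$ alone by a rule satisfying

$$\Pr(Y=1\mid S=s)=\Pr(Y=0\mid S=m-s).$$

The truth label is the case $m=1$, $Y=S$. The majority vote, with ties broken at random, is another example.

**Theorem 2 (One Label Is Not Enough).** *Assume (SPN), and suppose that only $x$ and a fixed symmetric aggregate are observed. For no function $\varphi$ and constant $a$ is there an algorithm that runs in time $\varphi(\tau)d^a$ and recovers $\mathcal A$ with probability $2/3$ whenever all nonzero effects have size at least $\tau$. This holds even when $|\mathcal A|=1$.*

An estimate with error below $\tau/2$, given as a list of coefficients, identifies $\mathcal A$ by thresholding. So Theorem 2 also rules out such estimation in polynomial time.

**Theorem 3 (Optimal Sample Exponents).** *Assume (SPN) and fix $\gamma>0$. Suppose that the full count $S$ is observed.*

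1. *No algorithm running in time polynomial in $d$ and $1/\tau$ achieves the exact selection of Theorem 1 with probability $2/3$ from $\tau^{-4+\gamma}\,\mathrm{polylog}(d)$ observations.*
2. *No algorithm running in time polynomial in $d$ and $1/\varepsilon$ outputs, for every model (1.2), the coefficient list of a multilinear $\hat g$ with $\|\hat g-g\|_2\le\varepsilon$ with probability $2/3$ from $\varepsilon^{-8+\gamma}\,\mathrm{polylog}(d)$ observations.*

The proofs are in Appendices B and C.

### 3.3. Discussions and Applications

1. **The advantage is computational.** With unlimited time, truth labels give error $\varepsilon$ from $O(\varepsilon^{-4}\log(1/\varepsilon)\log d)$ observations. This follows from Lemma 3 below, applied to all sets of size $O(\log(1/\varepsilon))$.
2. **Votes should be kept.** Replacing three votes by their majority turns the problem of Theorem 1 into that of Theorem 2.
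3. **The second expert cannot be simulated.** Section 3.3 of [4] proposes generating extra labels from a model fitted to truth labels. The fit and the simulation together form an algorithm that uses one label per observation, so Theorem 2 applies to it.
4. **The variance gain is retained.** Fix a model with finitely many nonzero effects, add irrelevant features, and let $\log d=o(n)$. Theorem 1 gives $\Pr(\hat{\mathcal A}=\mathcal A)\to1$. An unpenalized refit on $\hat{\mathcal A}$ then equals the oracle estimator of [2, 4] with probability tending to one, and has the same limit law.

## 4. Disagreement-Guided Selection Algorithm

The algorithm first finds the strong variables and fits a rough model. It then uses the votes to estimate the squared residual, from which it locates the missing interactions.

### 4.1. Screening and Fitting

**Lemma 1.** *There is a design constant $v_0\in(0,1/2]$ such that, for every $j$ and every real polynomial $u(s)=u_0+u_1s+u_2s^2$,*

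$$\mathbb E[(1-x_j^2)u(x_j)^2]\ge v_0(u_0^2+u_1^2+u_2^2).$$

*In particular, $v_0\le v_j\le1-v_0$.*

The next lemma says that an influential variable always has a marginal effect on the disagreement, even if it has none on the label.

**Lemma 2.** *For each $\tau_1>0$ there is an integer $k_1$, depending only on $\tau_1,B,\rho$, such that*

$$\mathbb E(\partial_jg)^2\ge\tau_1^2\quad\Longrightarrow\quad\max_{1\le k\le k_1}|\operatorname{Cov}(\sigma'(g),x_j^k)|\ge1/k_1.$$

Put $\Gamma=1/(4\sigma'(B))\ge1$. Given a nonempty family $\mathcal C$ of sets and a batch of $n_0$ observations, let $\mathrm{Fit}(\mathcal C)$ minimize the PLR loss

$$\frac1{n_0}\sum_{i=1}^{n_0}\Big[\log\big(1+e^{f(x^{(i)})}\big)-\frac{S_i}mf(x^{(i)})\Big]\tag{4.1}$$

to within $\tau^2/(256\Gamma)$, over polynomials $f$ supported on $\mathcal C$ with $|f|_1\le B$.

**Lemma 3.** *Let $m\ge1$, and let $\mathcal C$ be independent of the batch. If $n_0\ge C\tau^{-4}\log(2|\mathcal C|/\xi')$, then with probability at least $1-\xi'$,*

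$$\|\mathrm{Fit}(\mathcal C)-g\|_2^2\le\Gamma\sum_{I\notin\mathcal C}\theta_I^2+\frac{\tau^2}{16}.$$

*The fit takes $C\tau^{-2}n_0|\mathcal C|$ operations once the monomials have been evaluated.*

### 4.2. The Squared Residual

Let $f$ be a multilinear polynomial with $|f|_1\le B$. Put $r=g-f$ and $\delta=\|r\|_2$, and define

$$Z_\lambda=\frac{(1-2\sigma(f))S/m+\sigma(f)^2-\lambda D}{\sigma'(f)^2}.$$

By (2.2),

$$\mathbb E[Z_{1/\kappa}\mid x]=F(x):=\Big(\frac{\sigma(g)-\sigma(f)}{\sigma'(f)}\Big)^2.\tag{4.2}$$

The leading term of $F$ is $r^2$. To extract its coefficients, set

$$P_j(s)=s^2-\frac{\mathbb Ex_j^3}{v_j}s-v_j,\qquad Q_j=\frac{v_jP_j}{\mathbb EP_j(x_j)^2},\qquad Q_T(x)=\prod_{j\in T}Q_j(x_j).$$

Then $\mathbb EQ_j=\mathbb E[x_jQ_j]=0$ and $\mathbb E[x_j^2Q_j]=v_j$. Lemma 1 gives $|Q_j|\le3/v_0$ on $[-1,1]$, and we put $\Lambda=4/v_0$. The expectation $\mathbb E[x_Ix_{I'}Q_T]$ vanishes unless $I=I'\supseteq T$. Hence

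$$w(T):=\mathbb E[r^2Q_T]=\sum_{I\supseteq T}\omega_I,\qquad\text{where }\omega_I=r_I^2v_I.\tag{4.3}$$

The data estimate $W(T)=\mathbb E[FQ_T]$, which differs from $w(T)$ by the bias $e(T)=W(T)-w(T)$. The pointwise bound $|F-r^2|\le C|r|^3$ is too weak to control it. The residual may consist of about $\delta^{-2}$ terms with $\omega_I\approx\delta^4$, and an error of size $\delta^3$ would hide any one of them. Our main estimate bounds the bias *summed over all sets* of a given size.

**Proposition 1.** *There are design constants $c\in(0,1/8]$ and $K_0\ge1$ such that, whenever $\delta\le1$,*

$$\sum_{|T|=t}|e(T)|\le C(K_0B)^t\,\delta^{2+c}\qquad\text{for every }t\ge0.$$

The bound does not depend on $d$ or on the degree of $r$.

### 4.3. Shortlist Search and the Complete Algorithm

The factor $(K_0B)^t$ makes Proposition 1 useless for long monomials. We therefore grow only a short part of each monomial and complete it from a shortlist. This device is modeled on the fingerprints of the hypergraph container method [17, 18].

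Let $M$ be the least integer that is at least $\max\{(2K_0B)^{8/c},\Lambda^{8/\gamma}\}$, and put

$$\eta=\frac{\tau^2}{16M},\qquad t_*=\Big\lfloor\frac{\log\tau^{-2}}{\log M}\Big\rfloor.$$

Let $\ell$ be the least positive integer such that $4B^2k(1-v_0)^k\le\eta$ for all $k>\ell$. Since $\sum_Ir_I^2\le4B^2$, there is a design constant $a_1$ for which

$$\sum_{|I|>\ell}|I|\,\omega_I\le\eta,\qquad \ell\le a_1\log(2BM/\tau),\qquad\Lambda^{2t_*}\le\tau^{-\gamma/2}.\tag{4.4}$$

> **Algorithm 1: Shortlist search**
>
> **Input:** scores $\hat W(T)$, evaluated on request.
>
> Set $\mathcal T_0=\{\emptyset\}$. For $t=0,\dots,t_*$ and each $T\in\mathcal T_t$:
> 1. Evaluate $\hat W(T\cup\{j\})$ for all $j\notin T$. Let $V(T)$ consist of the $4M\ell$ indices with the largest scores, or all of them if there are fewer.
> 2. Output every set $T\cup A$ with $A\subseteq V(T)$ and $|A|\le\ell$.
> 3. If $t<t_*$, add to $\mathcal T_{t+1}$ every $T\cup\{j\}$ whose score is at least $\tau^2/2$.

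**Proposition 2.** *Suppose that $\delta\le1$, and that $|\hat W(T)-W(T)|\le\eta$ whenever $|T|\le t_*+1$. Then the output $\mathcal O$ of Algorithm 1 satisfies*

$$\sum_{I\notin\mathcal O,\ \omega_I\ge\tau^2}\omega_I\le C_1\delta^{2+c/2},$$

*where $C_1$ depends only on $\rho,B,\gamma$.*

We can now fix the remaining parameters, in the following order.

- Choose $\delta_0\in(0,1/2]$ with $C_1\delta_0^{c/2}\le1/(8\Gamma)$.
- Put $\tau_1=\delta_0^2/(4\Gamma B)$, and take $k_1$ from Lemma 2.
- Replace $\tau$ by $\min(\tau,\tau_1)$ throughout. This strengthens the conclusions of Theorem 1 and changes its costs only by a constant.
- Put $\kappa_-=\alpha_-/(1+\alpha_-)$. Let $\mathcal G$ be the coarsest uniform grid on $[1,1/\kappa_-]$ with mesh at most $\eta\sigma'(B)^2/(2\Lambda^{t_*+1})$.
- Put $k_*=\lceil\log_8(2/\tau^2)\rceil$ and $n_0=\lceil C_2\tau^{-4-\gamma/2}\log^2(1/\tau)\log(d/\xi)\rceil$, with $C_2$ sufficiently large.

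> **Algorithm 2: Selection from manual labels**
>
> Every batch consists of $n_0$ fresh observations.
> 1. From one batch, estimate the second, third and fourth moments of each feature. Substitute them into the definitions of $v_I$ and $Q_T$ to obtain $\hat v_I$ and $\hat Q_T$.
> 2. From the same batch, form $J=\{j:\max_{k\le k_1}|\widehat{\operatorname{Cov}}(D,x_j^k)|\ge\kappa_-/(2k_1)\}$. Let $\mathcal C_0$ contain all subsets of $J$.
> 3. For $k=0,\dots,k_*-1$:
>    - Compute $f_k=\mathrm{Fit}(\mathcal C_k)$ on a new batch.
>    - Draw another batch. For each $\lambda\in\mathcal G$, run Algorithm 1 with $\hat W(T)$ equal to the batch average of $Z_\lambda\hat Q_T$, using $f=f_k$.
>    - Let $\mathcal C_{k+1}$ be the union of $\mathcal C_k$ and all these outputs.
> 4. Compute $\hat g=f_{k_*}=\mathrm{Fit}(\mathcal C_{k_*})$ on a new batch. Return $\hat g$ and $\hat{\mathcal A}=\{I:|\hat g_I|\sqrt{\hat v_I}\ge\tau/2\}$.
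>
> Abort if a denominator vanishes or the operation bound of Theorem 1 is exceeded.

## 5. Conclusion and Future Work

In logistic regression with interactions, a second noisy label changes the complexity of variable selection. With two labels, the full $\ell_1$ ball over $2^d$ monomials can be learned in polynomial time. Under (SPN), our sample exponents are optimal and one label does not suffice.

The results are theoretical. The constant $C$ comes partly from a compactness argument, and we have not optimized the exponent $a$. Finding the correct dependence on $B$ is the first open problem. The second is to allow dependent features. Some condition like continuity is necessary for our method: if $x\in\{\pm1\}^d$ and $g=bx_I$, the disagreement is independent of $x$.

## Appendix A. Proof of Theorem 1

### A.1. Basic Lemmas

**Proof of Lemma 1.** The laws on $[-1,1]$ with density at most $\rho$ form a weakly compact set $\mathcal P$. The map $(\mu,u)\mapsto\int(1-s^2)u^2\,d\mu$ is continuous and positive on the product of $\mathcal P$ with the unit sphere of coefficient vectors. It therefore has a positive minimum. The choices $u=1$ and $u=s$ give the bounds on $v_j$. ∎

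**Proof of Lemma 2.** Write $g=a+x_jb$. The pair $(a,b)\in[-B,B]^2$ is independent of $x_j$, and $b=\partial_jg$.

Let $\mathcal K$ be the set of pairs $(\nu,\mu)$ in which $\nu$ is a law of $(a,b)$ on $[-B,B]^2$ with $\mathbb E_\nu b^2\ge\tau_1^2$, and $\mu\in\mathcal P$. This set is weakly compact. Put

$$\phi(s)=\mathbb E_\nu\sigma'(a+sb),\qquad c_k(\nu,\mu)=\operatorname{Cov}_{s\sim\mu}(\phi(s),s^k).$$

Each $c_k$ is continuous on $\mathcal K$. For the laws coming from the model, it equals the covariance in the lemma.

Suppose that all $c_k$ vanish at some pair. Polynomials are dense in $L^2(\mu)$, so $\phi$ is constant $\mu$-almost everywhere, hence on an uncountable set. Since $\phi$ is holomorphic in the strip $|\operatorname{Im}s|<1/B$, it is constant on $\mathbb R$. But $\nu(b\ne0)>0$, so dominated convergence gives

$$\lim_{s\to\infty}\phi(s)=\mathbb E_\nu[\sigma'(a)\mathbf 1\{b=0\}]<\mathbb E_\nu\sigma'(a)=\phi(0),$$

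a contradiction.

The open sets $\{\max_{k\le k_1}|c_k|>1/k_1\}$ thus increase with $k_1$ and cover $\mathcal K$. By compactness, one of them is all of $\mathcal K$. ∎

**Proof of Lemma 3.** Let $\mathcal L(f)$ be the expectation of (4.1). We have $\mathbb E[S/m\mid x]=\sigma(g)$, and $\sigma'(B)\le\sigma'\le1/4$ on $[-B,B]$. Taylor's theorem therefore gives, for $|f|_1\le B$,

$$\frac1{8\Gamma}\|f-g\|_2^2\le\mathcal L(f)-\mathcal L(g)\le\frac18\|f-g\|_2^2.$$

The loss is bounded and 1-Lipschitz in $f(x)$, and every monomial is bounded by 1. The Rademacher bound for $\ell_1$ balls [19, Chapter 26] shows that, with probability $1-\xi'$, (4.1) is uniformly within $C\sqrt{\log(2|\mathcal C|/\xi')/n_0}$ of $\mathcal L$. For the stated $n_0$, this is at most $\tau^2/(512\Gamma)$.

Comparing the fit with $\sum_{I\in\mathcal C}\beta_I^*x_I$ gives

$$\mathcal L(\mathrm{Fit}(\mathcal C))-\mathcal L(g)\le\frac18\sum_{I\notin\mathcal C}\theta_I^2+\frac{\tau^2}{128\Gamma}.$$

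Multiplying by $8\Gamma$ proves the bound. The objective is $1/4$-smooth in the $\ell_1$ norm, so the Frank–Wolfe method has error $O(B^2/k)$ after $k$ steps [20]. Each step takes $O(n_0|\mathcal C|)$ operations. ∎

### A.2. Proof of Proposition 1

We may assume $0<\delta\le1$. Recall that $|r|_1\le2B$. Write $\partial_A=\prod_{j\in A}\partial_j$, with $\partial_\emptyset$ the identity. We first prove a moment bound that holds for every degree.

**Lemma 4.** *There are design constants $c\in(0,1/8]$, $\zeta\in(0,1)$ and $L\ge2$ such that, with $L'=L/(L-1)$,*

$$R(x)=\Big(\sum_A\zeta^{2|A|}(\partial_Ar(x))^2\Big)^{1/2}\qquad\text{satisfies}\qquad\|R^3\|_{L'}\le C\delta^{2+c}.$$

**Proof.** Let $\tilde x=x+\zeta\epsilon$, where $\epsilon$ is a vector of independent uniform signs. The multilinear Taylor formula gives $R(x)^2=\mathbb E_\epsilon r(\tilde x)^2$. By Jensen's inequality,

$$\mathbb ER^k\le\mathbb E|r(\tilde x)|^k\qquad(k\ge2).\tag{A.1}$$

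Take $\zeta^2\le v_0$. Then $\tilde x_j$ is centered, $|\tilde x_j|\le2$ and $\mathbb E\tilde x_j^2\le1$. Its first four moments differ from those of $x_j$ by $O(\zeta^2)$. For small $\zeta$, Lemma 1 therefore gives

$$\mathbb E[\tilde x_j^2u(\tilde x_j)^2]\le(1-v_0/2)\,\mathbb Eu(\tilde x_j)^2$$

for every affine $u$. Applying this one coordinate at a time, we obtain for every multilinear $u$

$$\mathbb E[\tilde x_I^2u(\tilde x)^2]\le(1-v_0/2)^{|I|}\,\mathbb Eu(\tilde x)^2.\tag{A.2}$$

We also need a form of Bonami's inequality, which follows by the usual induction [21, Chapter 9]. Write $u=a+\tilde x_jb$, where $a$ and $b$ do not involve coordinate $j$. Since $|\mathbb E\tilde x_j^3|\le2$ and $\mathbb E\tilde x_j^4\le4$,

$$\mathbb Eu^4\le\mathbb E[a^4+6a^2b^2+8|a||b|^3+4b^4]\le\mathbb E[a^4+10a^2b^2+8b^4]\le(\|a\|_4^2+5\|b\|_4^2)^2.$$

Induction on the number of coordinates gives

$$\|u(\tilde x)\|_4^2\le\sum_I5^{|I|}u_I^2.\tag{A.3}$$

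Put $k_0=\log(1/\delta)/(2\log(5/v_0))$. Split $r=r_\le+r_>$ into the terms of order at most $k_0$ and the rest. By (A.3),

$$\mathbb Er_\le(\tilde x)^4\le(5/v_0)^{2k_0}\delta^4=\delta^3.$$

Choose $c\in(0,1/8]$, depending only on $v_0$, so that $(1-v_0/2)^{k_0}\le\delta^{8c}$. By Cauchy–Schwarz, $r_>(\tilde x)^2\le2B\sum_{|I|>k_0}|r_I|\tilde x_I^2$. Multiply this by $r_>(\tilde x)^2$ and apply (A.2) to get

$$\mathbb Er_>(\tilde x)^4\le4B^2\delta^{8c}\,\mathbb Er(\tilde x)^2.$$

Now decrease $\zeta$ so that $v+\zeta^2\le v^{1-c}$ for all $v\in[v_0,1-v_0]$. Hölder's inequality gives

$$\mathbb Er(\tilde x)^2\le\sum_Ir_I^2v_I^{1-c}\le\delta^{2-2c}\Big(\sum_Ir_I^2\Big)^c\le C\delta^{2-2c}.$$

The last three displays imply $\mathbb Er(\tilde x)^4\le C\delta^{2+6c}$. Interpolating between the second and fourth moments gives, for $3\le k\le4$,

$$\mathbb E|r(\tilde x)|^k\le C\delta^{2+c(4k-10)}\le C\delta^{2+2c}.$$

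Take $L=(2+2c)/c$, so that $L'=(2+2c)/(2+c)$. Then $3L'\in[3,4]$, and (A.1) with $k=3L'$ proves the lemma. ∎

Next we separate the nonlinearity of the link. Define

$$h_0(a,u)=\frac1{\sigma'(a)}\int_0^1(1-s)\sigma''(a+su)\,ds,\qquad h=2h_0+uh_0^2,\qquad H(x)=h(f(x),r(x)).$$

Taylor's formula gives $F=(r+r^2h_0(f,r))^2=r^2+r^3H$. Hence $e(T)=\mathbb E[r^3HQ_T]$.

**Lemma 5.** *Let $N_\emptyset=|H|$ and, for $U\ne\emptyset$, let $N_U(x)=\int_{[-1,1]^U}|\partial_UH(s,x_{U^c})|\,ds$. There is a design constant $\zeta_0\in(0,1)$ such that*

$$N=\sum_U\Big(\frac{\zeta_0}{6B}\Big)^{|U|}N_U\qquad\text{satisfies}\qquad\|N\|_L\le C.$$

**Proof.** The function $1/\sigma'(a)=2+e^a+e^{-a}$ is entire, and $\sigma$ is holomorphic in the strip of half-width $\pi$. Thus $h$ is holomorphic where $|\operatorname{Im}a|,|\operatorname{Im}u|<3/2$. By Cauchy's estimate, every partial derivative of $h$ of total order $k$ is bounded by $Ck!$ on $[-B,B]\times[-2B,2B]$.

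Put $b_I=|f_I|+|r_I|$, so that $\sum_Ib_I\le3B$. The chain rule writes $\partial_UH$ as a sum over partitions of $U$. The factor $k!$ turns unordered partitions into ordered ones. So, for $U\ne\emptyset$,

$$|\partial_UH|\le C\sum_{k\ge1}\ \sum_{I_1,\dots,I_k}b_{I_1}\cdots b_{I_k}\sum_{(U_1,\dots,U_k)}\ \prod_{i=1}^k|x_{I_i\setminus U_i}|.$$

The last sum runs over ordered partitions of $U$ into nonempty sets $U_i\subseteq I_i$.

Integrate over the coordinates in $U$, multiply by $(\zeta_0/6B)^{|U|}\le(6B)^{-k}\zeta_0^{|U|}$, and sum over $U$. After this step we allow empty blocks, which only increases the sum.

Fix $I_1,\dots,I_k$, and suppose that coordinate $j$ belongs to $n_j\ge1$ of these sets. There are two possibilities.

- It belongs to no block, and contributes $|x_j|^{n_j}\le|x_j|$.
- It belongs to one of $n_j$ possible blocks, and each choice contributes $\zeta_0\int_{-1}^1|s|^{n_j-1}ds=2\zeta_0/n_j$.

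It follows that

$$N\le C\sum_{k\ge0}(6B)^{-k}\sum_{I_1,\dots,I_k}b_{I_1}\cdots b_{I_k}\prod_{j\in I_1\cup\dots\cup I_k}(|x_j|+2\zeta_0).$$

Choose $2\zeta_0=1-(1-v_0)^{1/L}$. Since $\|x_j\|_L\le v_j^{1/L}$ and the features are independent, each product has $L^L$ norm at most 1. Therefore $\|N\|_L\le C\sum_k2^{-k}$. ∎

**Proof of Proposition 1.** Let $x'$ be an independent copy of $x$. Let $x^T$ be obtained from $x$ by replacing the coordinates in $T$ with those of $x'$. Then

$$e(T)=\mathbb E[r(x^T)^3H(x^T)Q_T(x')].$$

We expand both factors around $x$:

$$r(x^T)=\sum_{A\subseteq T}(x'-x)_A\,\partial_Ar(x),\qquad H(x^T)=\sum_{U\subseteq T}\Delta_U,\qquad\Delta_U=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}H(x^{U'}).$$

The difference $\Delta_U$ depends on $x'$ only through its coordinates in $U$. It is a signed integral of $\partial_UH$ over a box, so $|\Delta_U|\le N_U(x)$.

This writes $e(T)$ as a sum of terms indexed by $U,A_1,A_2,A_3\subseteq T$. Suppose that some $j\in T\setminus U$ belongs to at most one $A_i$. The term is then $Q_j(x'_j)$ times an affine function of $x'_j$, so its expectation is zero.

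In every remaining term, $T=U\cup A_1\cup A_2\cup A_3$, and

$$\text{each element of }(A_1\cup A_2\cup A_3)\setminus U\text{ lies in at least two of the }A_i.\tag{A.4}$$

In particular, a quadruple $(U,A_1,A_2,A_3)$ contributes to at most one $T$. Put $q(A)=|\partial_Ar(x)|\,\mathbf 1\{|A|\le t\}$. Using $|x'_j-x_j|\le2$ and $|Q_j|\le\Lambda$, we obtain

$$\sum_{|T|=t}|e(T)|\le(8\Lambda)^t\,\mathbb E\sum_{|U|\le t}N_U\sum_{(A_1,A_2,A_3)\text{ satisfying (A.4)}}q(A_1)q(A_2)q(A_3).\tag{A.5}$$

Fix $U$, and then fix the sets $U_i=A_i\cap U$, for which there are at most $8^t$ choices. Write $O_{ik}=A_i\cap A_k$. By (A.4),

$$A_1=U_1\cup O_{13}\cup O_{12},\qquad A_2=U_2\cup O_{12}\cup O_{23},\qquad A_3=U_3\cup O_{23}\cup O_{13}.$$

Define nonnegative matrices, indexed by subsets, by $\Phi_i(O,O')=q(U_i\cup O\cup O')$. The sum over triples with the given $U_i$ is at most

$$\operatorname{tr}(\Phi_1\Phi_2\Phi_3)\le\|\Phi_1\|_F\|\Phi_2\|_F\|\Phi_3\|_F.$$

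A set of size at most $t$ equals $U_i\cup O\cup O'$ for at most $4^t$ pairs $(O,O')$. Hence

$$\|\Phi_i\|_F^2\le4^t\sum_Aq(A)^2\le4^t\zeta^{-2t}R^2.$$

The inner sum in (A.5) is thus at most $64^t\zeta^{-3t}R^3$. Also, $\sum_{|U|\le t}N_U\le(6B/\zeta_0)^tN$. With $K_0=3072\Lambda/(\zeta^3\zeta_0)$, Lemmas 4 and 5 give

$$\sum_{|T|=t}|e(T)|\le(K_0B)^t\,\mathbb E[NR^3]\le(K_0B)^t\|N\|_L\|R^3\|_{L'}\le C(K_0B)^t\delta^{2+c}.\qquad∎$$

### A.3. Proof of Proposition 2

Again assume $\delta>0$. Abbreviate $T\cup\{j\}$ to $T+j$, and put

$$\bar e(T)=|e(T)|+\sum_{j\notin T}|e(T+j)|,\qquad t_\delta=\Big\lfloor\frac{4\log(1/\delta)}{\log M}\Big\rfloor.$$

Call $T$ *bad* if $\bar e(T)>w(T)/(4M)$.

**Claim.** *If $\omega_I\ge\max(\tau^2,\delta^6)$, then $I$ is output or contains a bad set of size at most $t_\delta$.*

By (4.4), $|I|\le\ell$. Assume that $I$ contains no bad set of size at most $t_\delta$. Consider a set $T\subseteq I$ with

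$$T\in\mathcal T_t,\qquad t\le\min(t_*,t_\delta),\qquad w(T)\le\delta^2M^{-t}.\tag{A.6}$$

The empty set satisfies (A.6). If $I\setminus T\subseteq V(T)$, then $I$ is output.

Otherwise choose $j\in I\setminus(T\cup V(T))$. The shortlist then has exactly $4M\ell$ elements, and the score of $T+j$ is at most their average score. Converting scores to weights on both sides gives

$$w(T+j)\le\frac1{4M\ell}\sum_{j'\in V(T)}w(T+j')+2\eta+2\bar e(T).$$

By (4.3) and (4.4), $\sum_{j'\notin T}w(T+j')\le\ell w(T)+\eta$. Also, $w(T)\ge\omega_I\ge\tau^2=16M\eta$, and $T$ is not bad. Therefore

$$w(T+j)\le\Big(\frac14+\frac3{16}+\frac12\Big)\frac{w(T)}M\le\delta^2M^{-(t+1)}.$$

Since $w(T+j)\ge\omega_I\ge\max(\tau^2,\delta^6)$, this forces $t+1\le\min(t_*,t_\delta)$. Thus $T+j$ is not bad, and

$$\hat W(T+j)\ge\tfrac34w(T+j)-\eta\ge\tau^2/2.$$

So $T+j$ satisfies (A.6) with $t+1$ in place of $t$. The set cannot grow indefinitely, so $I$ is eventually output. This proves the claim.

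The total weight of the sets $I$ that contain a given $T$ is $w(T)$. By the claim and Proposition 1, the missed sets with $\omega_I\ge\max(\tau^2,\delta^6)$ have total weight at most

$$\sum_{T\text{ bad},\,|T|\le t_\delta}w(T)\le4M\sum_{t\le t_\delta}\Big[\sum_{|T|=t}|e(T)|+(t+1)\sum_{|T|=t+1}|e(T)|\Big]\le C(2K_0B)^{t_\delta}\delta^{2+c}.$$

The choice of $M$ gives $(2K_0B)^{t_\delta}\le M^{ct_\delta/8}\le\delta^{-c/2}$. The sets with $\omega_I<\delta^6$ have total weight at most $\delta^3\sum_I\sqrt{\omega_I}\le2B\delta^3$. Adding the two contributions proves the proposition. ∎

### A.4. Proof of the Theorem

**Sampling errors.** By (4.4), $|\mathcal G|\le C\tau^{-3}$. Also, $|Z_\lambda|\le C$ for $\lambda\in[1,1/\kappa_-]$. There are at most $(d+1)^{t_*+1}$ sets of size at most $t_*+1$.

Apply Hoeffding's inequality and a union bound, conditioning in each round on the earlier batches. For any prescribed constant $c'>0$ and large enough $C_2$, the following hold together with probability at least $1-\xi/2$.

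- (i) Every estimated feature moment has error at most $c'\eta\Lambda^{-t_*-1}/\log(1/\tau)$.
- (ii) Every estimated covariance in step 2 has error at most $\kappa_-/(4k_1)$.
- (iii) In every round, for all $\lambda\in\mathcal G$ and $|T|\le t_*+1$, the batch average of $Z_\lambda Q_T$ is within $\eta/4$ of its mean.

The coefficients of $Q_j$ are rational functions of the moments, and their denominators $v_j$ and $\mathbb EP_j^2$ are at least $v_0$. For small $c'$, (i) therefore gives $|\hat Q_j|\le\Lambda$ and

$$|Z_\lambda|\,|\hat Q_T-Q_T|\le C|T|\Lambda^{|T|}\max_j\sup_{[-1,1]}|\hat Q_j-Q_j|\le\eta/4.$$

Consequently, every score satisfies

$$|\hat W(T)-\mathbb E[Z_\lambda Q_T]|\le\eta/2.\tag{A.7}$$

For the grid point nearest to $1/\kappa$, the mesh of $\mathcal G$ and (4.2) give $|\mathbb E[Z_\lambda Q_T]-W(T)|\le\eta/2$. That run of Algorithm 1 meets the accuracy condition of Proposition 2.

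**Cost.** For fixed $k$, the variables $x_j^k-\mathbb Ex_j^k$ are orthogonal and have norm at most 1. Bessel's inequality gives $\sum_j\operatorname{Cov}(D,x_j^k)^2\le1$. With (ii), this yields $|J|\le16k_1^3/\kappa_-^2$, so $|\mathcal C_0|\le C$.

The functions $Q_T$ are also orthogonal, so for every $\lambda\in\mathcal G$,

$$\sum_{|T|\le t_*}\big(\mathbb E[Z_\lambda Q_T]\big)^2\le C\Lambda^{2t_*}.$$

By (A.7), every retained nonempty set has $\mathbb E[Z_\lambda Q_T]\ge\tau^2/4$. Each run of Algorithm 1 thus retains at most $C\tau^{-5}$ sets. Each retained set requires at most $d$ scores and produces at most

$$\sum_{i\le\ell}\binom{4M\ell}i\le(4eM)^\ell\le C\tau^{-a_1\log(4eM)}$$

candidates. Since $\log M$ is at most a design constant times $\log(2B)+1/\gamma$, the operation bound follows from these counts and Lemma 3. The number of observations is $(2k_*+2)n_0\le C\tau^{-4-\gamma}\log(d/\xi)$.

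The same counts give $\log|\mathcal C_k|\le C\log(1/\tau)$. For large $C_2$, Lemma 3 therefore applies to all $k_*+1$ fits, with total failure probability at most $\xi/2$. From now on, assume that none of these failures occurs.

**Initialization.** If $|\theta_I|\ge\tau_1$ and $j\in I$, then $\mathbb E(\partial_jg)^2\ge\theta_I^2\ge\tau_1^2$. Lemma 2, (2.2) and (ii) show that $j\in J$. Hence $I\in\mathcal C_0$.

The families $\mathcal C_k$ increase, so $\sum_{I\notin\mathcal C_k}\theta_I^2\le B\tau_1$ for every $k$. By Lemma 3,

$$\|f_k-g\|_2^2\le\Gamma B\tau_1+\tau^2/16\le\delta_0^2.\tag{A.8}$$

**Contraction.** Put

$$G_k=\sum_{I\notin\mathcal C_k,\ |\theta_I|\ge\tau}\theta_I^2,\qquad\Theta=\sum_{|\theta_I|<\tau}\theta_I^2.$$

Lemma 3 gives

$$\|f_k-g\|_2^2\le\Gamma(G_k+\Theta)+\tau^2/16.\tag{A.9}$$

For $I\notin\mathcal C_k$, the residual $g-f_k$ has weight $\omega_I=\theta_I^2$. Proposition 2, (A.8) and the choice of $\delta_0$ imply

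$$G_{k+1}\le\frac{\|f_k-g\|_2^2}{8\Gamma}\le\frac{G_k+\Theta+\tau^2}8.$$

Since $G_0\le B\tau_1\le1$, iteration gives

$$G_{k_*}\le\frac{\tau^2}2+\frac{\Theta+\tau^2}7.$$

Together with (A.9), this proves part 1.

**Selection.** In part 2 we have $\Theta=0$, so $G_{k_*}<\tau^2$. Every term of $G_{k_*}$ is at least $\tau^2$, and therefore $G_{k_*}=0$. By (A.9), $\|\hat g-g\|_2\le\tau/4$.

It follows that $|\hat g_I|\sqrt{v_I}$ is at least $3\tau/4$ for $I\in\mathcal A$ and at most $\tau/4$ otherwise. Every candidate has size at most $|J|+t_*+\ell\le C\log(1/\tau)$. For small $c'$, (i) then gives $\hat v_I/v_I\in[1/2,2]$ for all candidates. Since $3/(4\sqrt2)>1/2>\sqrt2/4$, the threshold in step 4 returns exactly $\mathcal A$. ∎

## Appendix B. Proof of Theorem 2

Klivans and Kothari [13] embedded sparse parity in continuous features to prove hardness of agnostic learning. Our embedding must also reproduce the logistic model exactly.

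Let $(z,y')$ be a parity sample with hidden set $I$, and let $k$ be odd. Given $z$, draw the coordinates $x_j$ independently with densities $(1+z_js^k)/2$ on $[-1,1]$. Then $x$ is uniform on the cube. Given $x$, the signs $z_j$ are independent with means $x_j^k$. Hence

$$\mathbb E[y'\mid x]=x_I^k/2.\tag{B.1}$$

Let $p_u(s)$ be the probability that $S=s$ when the log-odds equals $u$. It is a polynomial in $\sigma(u)$, and $p_{-u}(s)=p_u(m-s)$. For a symmetric aggregate, the function

$$\psi(u)=\sum_s\big(2\Pr(Y=1\mid S=s)-1\big)p_u(s)$$

is therefore odd and analytic near zero. Write $\psi(u)=\sum_{k\text{ odd}}\psi_ku^k$. Choose $b\in(0,1]$ inside its disc of convergence so that $\sum_k|\psi_k|b^k\le1/2$. This choice does not depend on $d$ or $q$.

Transform each parity sample as follows.

- With probability $2|\psi_k|b^k$, select $k$, generate $x$ as above, and set $2Y-1=\operatorname{sign}(\psi_k)y'$.
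- With the remaining probability, draw $x$ uniformly and let $Y$ be an independent fair bit.

The vector $x$ is uniform in every branch, so it is independent of the branch. By (B.1),

$$\mathbb E[2Y-1\mid x]=\sum_k\psi_kb^kx_I^k=\psi(bx_I).$$

This is exactly the law of the aggregate under $g=bx_I$. The law of $k$ has geometric tails, so truncating it at $k=O(\log n)$ changes $n$ samples by $o(1)$ in total variation.

The model has one nonzero effect, of size $\tau=b\,3^{-q/2}$. An algorithm as in Theorem 2 would thus find $I$ with probability $2/3-o(1)$ in time $O_q(d^{a'})$, with $a'$ independent of $q$.

A candidate $I'$ can be checked on fresh parity samples, because $\mathbb E[y'z_{I'}]$ equals $1/2$ for $I'=I$ and $0$ otherwise. A constant number of repetitions raises the success probability above $2/3$. This contradicts (SPN). ∎

## Appendix C. Proof of Theorem 3

Parities of size $q\le2$ can be found by enumeration, so fix $q\ge3$. By permuting the coordinates at random, we may assume that the hidden set $I$ is uniform. Put $b=1/d$.

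**Simulating the votes.** Let $g_0$ be a known multilinear polynomial with $|g_0|_1\le1-b$, and put $g=g_0+bx_I$. Use (B.1) with $k=1$ to obtain a pair $(x,y')$ with $x$ uniform and $\mathbb E[y'\mid x]=x_I/2$. Draw $S=s$ with probability

$$p_{g_0(x)}(s)+2by'\,\dot p_{g_0(x)}(s),\qquad\text{where }\dot p_u=\partial p_u/\partial u.$$

On $|u|\le1$, each $p_u(s)$ is smooth and bounded away from zero, and $\sum_s\dot p_u(s)=0$. So this is a probability distribution for large $d$. Given $x$, the simulated count has law

$$p_{g_0(x)}(s)+bx_I\,\dot p_{g_0(x)}(s)=p_{g(x)}(s)+O(b^2).$$

One simulated observation therefore has $\chi^2$ divergence $O(b^4)$ from a genuine observation under $g$. The Kullback–Leibler divergence is no larger and is additive over observations. By Pinsker's inequality, $n=o(d^4)$ simulated observations are within $o(1)$ of genuine ones in total variation.

**Part 1.** Take $g_0=0$ and $\tau=3^{-q/2}/d$. The assumed algorithm uses $O_q(d^{4-\gamma}\,\mathrm{polylog}(d))=o(d^4)$ observations. On simulated data it returns $I$ with probability $2/3-o(1)$.

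**Part 2.** Put $I_1=I$, and draw independent uniform $q$-sets $I_2,\dots,I_d$. Take

$$g_0=b\sum_{i=2}^dx_{I_i},\qquad\varepsilon^2=\frac{3^{-q}}{16d}.$$

Since $q\ge3$, the $d$ sets are distinct with probability $1-o(1)$. The assumed algorithm uses $O_q(d^{4-\gamma/2}\,\mathrm{polylog}(d))=o(d^4)$ observations.

Suppose that the sets are distinct and $\|\hat g-g\|_2\le\varepsilon$. Each index $i$ with $|\hat g_{I_i}|<b/2$ contributes more than $b^23^{-q}/4=4\varepsilon^2/d$ to the squared error. There are therefore at most $d/4$ such indices.

The sets $I_1,\dots,I_d$ are exchangeable, and genuine data depend on them only through the symmetric function $g$. On genuine data, and hence on simulated data,

$$\Pr\big(|\hat g_I|\ge b/2\big)\ge\frac23\cdot\frac34-o(1).$$

So $I$ appears in the output list with probability at least $1/2-o(1)$.

**Conclusion.** In both parts we obtain a list that contains $I$ with probability bounded away from zero. The time used is $O_q(d^{a'})$, with $a'$ independent of $q$. Checking the list on $O_q(\log d)$ fresh parity samples, and repeating a constant number of times, finds $I$ with probability at least $2/3$. This contradicts (SPN). ∎
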